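\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfy}{\mathbf{y}}

\begin{document}

\title{A Short Proof of a Capacity Lower Bound for the Binary-Input Ideal Low-Pass Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bipolar waveform with freely chosen transition times passes through an ideal low-pass filter and is received in Additive White Gaussian Noise (AWGN). Using a numerical average of large random determinants, Peleg, Michaeli and Shamai found that the capacity (maximal mutual information rate) of this channel is at least that of the average-power-limited channel with its power multiplied by $0.2586$. We give a short proof that needs no numerical computation and yields the larger factor $4/\pi^2\approx0.4053$ at every signal to noise ratio. The signals change sign at most once per Nyquist interval on average. They are generated by Schur's recursion, which makes their Fourier coefficients a triangular function of the data, so that invertibility and entropy can be read off directly.
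\end{abstract}

\section{Introduction and Problem Definition}
\label{sec-1}

\IEEEPARstart{A}{} transmitter with only two output levels must place all its information in the instants at which it switches. We ask how much of this information survives a low-pass filter and Gaussian noise. The question goes back to Ozarow, Wyner and Ziv (OWZ) \cite{owz}, whose lower bound on capacity was improved by Peleg, Michaeli and Shamai \cite{pms} and recently by Mahvari, Kramer and Shamai \cite{mks}.

Both \cite{pms} and \cite{mks} study the map from the transition times to the Nyquist-rate samples of the filtered signal. Every sample depends on every transition. For this reason, proving that the map is one-to-one takes a theorem on the oscillation of high-pass signals, and the entropy of the samples is evaluated by computer.

Here we change coordinates on both sides. The binary signal is described by its Schur parameters, and the receiver measures Fourier coefficients. The $k$th coefficient then depends only on the first $k$ parameters and is affine in the $k$th. Such a map is one-to-one by inspection, and its Jacobian determinant is a product that can be integrated by hand. This gives the main result of \cite{pms}, with a better constant and no increase in the Sign Transition Rate (STR).

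The input $x(t)$ takes the values $\pm\sqrt P$ during the transmission and is zero before and after it. The channel filter has unit response for $|f|\le B$ and zero response elsewhere. Its output $z(t)$ is observed as
\begin{equation}
\label{eq-channel}
y(t)=z(t)+n(t)\,,
\end{equation}
where $n(t)$ is white Gaussian noise of two-sided spectral density $N_0/2$. The Signal to Noise Ratio (SNR) is $\rho=P/(N_0B)$. We choose units in which $P=1$ and the Nyquist interval is $T=1/(2B)=1$. The impulse response is then $\sin(\pi t)/(\pi t)$, and $N_0/2=1/\rho$. As in \cite{pms} and \cite{mks}, rates are measured by mutual information. The capacity per Nyquist interval is
\begin{equation}
\label{eq-cap}
C=\liminf_{L\to\infty}\ \frac1L\,\sup\, I\bigl(x\,;\,\{y(t):0\le t<L\}\bigr)\,,
\end{equation}
with the supremum over random bipolar signals on $[0,L)$. Logarithms are natural unless marked otherwise, $h$ is differential entropy, $\mathbb D$ is the open unit disk, and $\mathbb C^N$ is identified with $\mathbb R^{2N}$.

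\section{Known Performance Bounds}
\label{sec-2}

With only an average power constraint, the capacity is $\frac12\log(1+\rho)$. Lower bounds for bipolar inputs are expressed through a power factor $\gamma$:
\begin{equation}
\label{eq-gamma}
C\ge\tfrac12\log(1+\gamma\rho)\,.
\end{equation}
OWZ \cite{owz} proved \eqref{eq-gamma} with $\gamma=2e/\pi^3\approx0.1753$. Shamai and Bar-David \cite{sbd} showed that no factor above $0.9337$ is possible at high SNR; the slightly smaller limit $0.9259$ is quoted in \cite[Theorem~1]{mks}.

The result we reprove is \cite[Proposition~1]{pms}. It asserts \eqref{eq-gamma} with $\gamma=0.2586$ at all SNRs, and a loss of at most $0.93$~bits per Nyquist interval at high SNR. The latter figure is the distance to the bound of \cite{sbd}. The underlying scheme, called B1, has STR $2B$, and its constant comes from averaging log-determinants over simulated sequences of 500 and 1000 symbols.

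The closest work is \cite{mks}. It relies on the invertibility lemma of \cite{pms} and chooses the density of the transition times proportional to the Jacobian determinant, a shaping rule that we also use. Cauchy's determinant and de~Bruijn's formula then express the entropy through a Pfaffian of iterated sine integrals. Numerical evaluation gives $\gamma\approx0.2627$ for 5 transitions and $\gamma\approx0.4039$ for 1000. The limit $4/\pi^2$ is suggested there, without proof, by Toeplitz asymptotics.

The ingredients of our argument are known in other settings. The recursion \eqref{eq-schur} and its triangular structure are due to Schur \cite{schur}. The link between two-level functions and finite Blaschke products belongs to the classical theory of Markov's moment problem \cite{kn}; see \cite{cs} for a modern treatment and \cite{logan} for a related modulation method. Generating uniformly distributed moments or Taylor coefficients from independent Schur parameters is a standard device in the theory of random moments \cite{gr,gnrw}. The passage from entropy to rate by the Entropy-Power Inequality (EPI) follows \cite{owz}. Our contribution is to combine these ideas for the channel \eqref{eq-channel}. Apart from the EPI and other textbook facts, everything we use is proved below.

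\section{New Achievable Scheme}
\label{sec-3}

We describe the modulator, compute the entropy of its Fourier coefficients, and then account for the filter and the noise. The outcome is Proposition~\ref{prop-1}.

Fix $0<\varepsilon<1$ and a large duration $L$, and let $N=\lfloor(1-\varepsilon)L/2\rfloor$. The data are $N$ complex numbers $\bfa=(a_1,\dots,a_N)\in\mathbb D^N$. Define functions of a complex variable $w$ by
\begin{equation}
\label{eq-schur}
b_{N+1}(w)=w\,,\qquad
b_j(w)=w\,\frac{a_j+b_{j+1}(w)}{1+\bar a_j\,b_{j+1}(w)}\,,\quad j=N,\dots,1\,,
\end{equation}
and transmit, with the convention $\sgn0=1$,
\begin{equation}
\label{eq-signal}
x(t)=\sgn\,\re\, b_1\bigl(e^{2\pi it/L}\bigr)\,,\qquad 0\le t<L\,.
\end{equation}

The identity $|1+\bar au|^2-|a+u|^2=(1-|a|^2)(1-|u|^2)$ shows, by descending induction on $j$, that $|b_j|\le1$ on the closed unit disk and $|b_j|=1$ on the unit circle. Also $b_j(0)=0$, and each step of \eqref{eq-schur} raises the degree by at most one. Thus $b_1$ is a nonconstant rational function of degree at most $N+1$ with no pole in the closed disk. The signal can switch only where $b_1=\pm i$, so it has at most $2N+2$ sign transitions.

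The information is carried by the vector $\bfc$ of Fourier coefficients
\begin{equation}
\label{eq-coef}
c_k=\frac1L\int_0^L x(t)\,e^{-2\pi ikt/L}\,dt\,,\qquad k=1,\dots,N\,,
\end{equation}
whose frequencies $k/L$ all lie in the passband.

\begin{lemma}
\label{lem-1}
For $k=1,\dots,N$,
\begin{equation}
\label{eq-tri}
c_k=\frac2\pi\,a_k\prod_{j<k}\bigl(1-|a_j|^2\bigr)+q_k\,,
\end{equation}
where $q_k$ is a polynomial in $a_1,\dots,a_{k-1}$ and their conjugates.
\end{lemma}

\begin{IEEEproof}
Write $[f]_m$ for the coefficient of $w^m$ in the Taylor series of $f$. We use one observation twice:
\begin{quote}
$(*)$ If $f(0)=0$ and $p\ge2$, then $[f^p]_m$ is a polynomial in $[f]_1,\dots,[f]_{m-1}$, and it vanishes for $p>m$.
\end{quote}

Expanding \eqref{eq-schur} in a geometric series gives
\begin{equation*}
b_j=w\Bigl(a_j+\bigl(1-|a_j|^2\bigr)\bigl(b_{j+1}-\bar a_jb_{j+1}^2+\bar a_j^2b_{j+1}^3-\cdots\bigr)\Bigr)\,.
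\end{equation*}
Hence $[b_j]_1=a_j$. For $m\ge1$, by $(*)$, the coefficient $[b_j]_{m+1}$ equals $(1-|a_j|^2)[b_{j+1}]_m$ plus a polynomial in $a_j$, $\bar a_j$ and $[b_{j+1}]_1,\dots,[b_{j+1}]_{m-1}$. Induction on $m$ yields, whenever $j+m\le N$,
\begin{equation}
\label{eq-taylor}
[b_j]_{m+1}=a_{j+m}\prod_{l=j}^{j+m-1}\bigl(1-|a_l|^2\bigr)
+\bigl(\text{a polynomial in }a_l,\bar a_l,\ j\le l<j+m\bigr)\,.
\end{equation}

Next, recall the Fourier series of the square wave,
\begin{equation*}
\sgn\cos\varphi=\frac4\pi\Bigl(\cos\varphi-\frac13\cos3\varphi+\frac15\cos5\varphi-\cdots\Bigr)\,,\qquad\cos\varphi\ne0\,.
\end{equation*}
Its partial sums are uniformly bounded, so we may put $e^{i\varphi}=b_1(e^{2\pi it/L})$ and integrate term by term in \eqref{eq-coef}. We have $\cos p\varphi=(b_1^p+\overline{b_1^p})/2$, and $\overline{b_1^p}$ contains only negative frequencies. Therefore
\begin{equation*}
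c_k=\frac2\pi\Bigl([b_1]_k-\frac13[b_1^3]_k+\frac15[b_1^5]_k-\cdots\Bigr)\,.
\end{equation*}
By $(*)$, this is $\frac2\pi[b_1]_k$ plus a polynomial in $[b_1]_1,\dots,[b_1]_{k-1}$. Now apply \eqref{eq-taylor} with $j=1$.
\end{IEEEproof}

Equations \eqref{eq-tri} can be solved for $a_1,a_2,\dots$ in turn, so the map $\bfa\mapsto\bfc$ is one-to-one on $\mathbb D^N$. Its real Jacobian matrix is block triangular. The $k$th diagonal block is $\frac2\pi\prod_{j<k}(1-|a_j|^2)$ times the $2\times2$ identity, so the determinant is
\begin{equation*}
J(\bfa)=\Bigl(\frac2\pi\Bigr)^{2N}\prod_{j=1}^N\bigl(1-|a_j|^2\bigr)^{2(N-j)}\,.
\end{equation*}
The integral of $(1-|a|^2)^{2m}$ over $\mathbb D$ is $\pi/(2m+1)$. The image of the map therefore has volume
\begin{equation}
\label{eq-vol}
V=\int_{\mathbb D^N}J(\bfa)\,d\bfa=\frac{(4/\pi)^N}{1\cdot3\cdots(2N-1)}\ \ge\ \frac{(2/\pi)^N}{N!}\,.
\end{equation}
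We draw $\bfa$ with density $J/V$, under which the $a_j$ are independent. Then $\bfc$ is uniform on the image, and $h(\bfc)=\log V$.

We turn to the channel. The receiver applies the integrals \eqref{eq-coef} to $y(t)$ and obtains
\begin{equation*}
\bfy=\bfc+\bfd+\bfn\,.
\end{equation*}
The entries of $\bfn$ are independent circular complex Gaussian variables of variance $\sigma^2=1/(\rho L)$. The vector $\bfd$ consists of the Fourier coefficients of $z(t)-x(t)$ on $[0,L)$. It is caused by the two edges of the block, and an integration by parts, carried out in the Appendix, gives
\begin{equation}
\label{eq-edge}
|d_k|\le\frac{6\log(1+L)}{\varepsilon L}\,,\qquad k=1,\dots,N\,.
\end{equation}

We remove $\bfd$ by a standard side-information argument; see \cite{pw} for general continuity results of this kind. Let $\bfv=\bfd+\bfn'$, where $\bfn'$ is distributed as $\sqrt\varepsilon\,\bfn$ and is independent of everything else. Data processing and the chain rule give
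\begin{equation}
\label{eq-chain}
I(\bfa;\bfy)\ge I(\bfa;\bfy-\bfv)-I(\bfa;\bfv\,|\,\bfy)\,.
\end{equation}
The last term is small. Conditioning reduces entropy, so $h(\bfv|\bfy)\le h(\bfv)$ and $h(\bfv|\bfa,\bfy)\ge h(\bfv|\bfa,\bfy,\bfd)=h(\bfn')$. Since the Gaussian law maximizes entropy for a given second moment,
\begin{equation}
\label{eq-cost}
I(\bfa;\bfv\,|\,\bfy)\le h(\bfv)-h(\bfn')
\le\sum_{k=1}^N\log\Bigl(1+\frac{E|d_k|^2}{\varepsilon\sigma^2}\Bigr)
\le\frac{18\rho}{\varepsilon^3}\log^2(1+L)\,.
\end{equation}
The last step uses $\log(1+s)\le s$, the bound \eqref{eq-edge} and $N\le L/2$.

In the other term, $\bfy-\bfv=\bfc+\bfu$, where $\bfu=\bfn-\bfn'$ is Gaussian, is independent of $\bfa$, and has $e^{h(\bfu)/N}=\pi e(1+\varepsilon)\sigma^2$. For independent vectors in $\mathbb R^{2N}$ with densities and finite second moments, the EPI \cite[Ch.~17]{ct} states that $e^{h(\bfc+\bfu)/N}\ge e^{h(\bfc)/N}+e^{h(\bfu)/N}$. With \eqref{eq-vol} we get
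\begin{equation}
\label{eq-epi}
I(\bfa;\bfy-\bfv)=h(\bfc+\bfu)-h(\bfu)
\ge N\log\Bigl(1+\frac{2\rho L}{\pi^2(1+\varepsilon)\,e\,(N!)^{1/N}}\Bigr)\,.
\end{equation}

Passing to the limit gives the main result. Table~\ref{tab1} places it among the earlier bounds.

\begin{table}[h!]
\renewcommand{\arraystretch}{1.2}
\caption{Power factors and high-SNR losses relative to $\frac12\log(1+\rho)$}
\label{tab1}
\centering
\begin{tabular}{|l|c|c|}\hline
Bound & $\gamma$ & Loss in bits per Nyquist interval\\\hline
Lower bound of OWZ \cite{owz}, closed form & $2e/\pi^3\approx0.1753$ & 1.256\\\hline
Lower bound of \cite{pms}, numerical & 0.2586 & 0.976\\\hline
Lower bound of \cite{mks}, numerical & 0.4039 & 0.654\\\hline
Proposition~\ref{prop-1}, closed form & $4/\pi^2\approx0.4053$ & 0.6515\\\hline
Upper bound of \cite{sbd} & 0.9337 & 0.0495\\\hline
\end{tabular}
\end{table}

\begin{prop}
\label{prop-1}
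For every $\rho>0$, the capacity \eqref{eq-cap} of the ideal low-pass AWGN channel with bipolar input satisfies
\begin{equation}
\label{eq-main}
C\ge\frac12\log\Bigl(1+\frac4{\pi^2}\,\rho\Bigr)\,.
\end{equation}
This remains true if the STR, averaged over the transmission, is limited to $2B$. In particular, at every SNR the bipolar constraint costs at most $\log_2(\pi/2)<0.652$~bits per Nyquist interval relative to the average power constraint.
\end{prop}

\begin{IEEEproof}
The signal $x$ and the data $\bfa$ determine each other, and $\bfy$ is computed from the output on $[0,L)$. So the supremum in \eqref{eq-cap} is at least $I(\bfa;\bfy)$. Insert \eqref{eq-cost} and \eqref{eq-epi} in \eqref{eq-chain}, divide by $L$, and let $L\to\infty$. By Stirling's formula, $e\,(N!)^{1/N}\sim N\sim(1-\varepsilon)L/2$, and hence
\begin{equation*}
C\ge\frac{1-\varepsilon}2\,\log\Bigl(1+\frac{4\rho}{\pi^2(1-\varepsilon^2)}\Bigr)\,.
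\end{equation*}
Letting $\varepsilon\to0$ proves \eqref{eq-main}. The signals used have at most $2N+2\le L$ transitions in $L$ Nyquist intervals once $L\ge2/\varepsilon$. The last claim follows from $1+\rho\le\frac{\pi^2}4\bigl(1+\frac4{\pi^2}\rho\bigr)$.
\end{IEEEproof}

Since $4/\pi^2>0.2586$ and $0.652<0.93$, both assertions of \cite[Proposition~1]{pms} follow. No upper bound other than $\frac12\log(1+\rho)$ is needed for the second one.

\section{Conclusion and Outlook}

In Schur coordinates, the entropy calculation for the bipolar low-pass channel reduces to integrating powers of $1-|a|^2$ over a disk. This proves the bound of \cite{pms} without simulation and shows that the factor $4/\pi^2$ anticipated in \cite{mks} is achievable. At high SNR, the distance to the upper bound of \cite{sbd} is about $0.60$~bits per Nyquist interval.

We have not proved a matching converse, nor evaluated the limit of the particular Pfaffians in \cite{mks}. Our modulator works on whole blocks and, unlike scheme B1, does not guarantee a minimal spacing between transitions. It would be useful to know how much rate such a guarantee must cost.

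\section*{Appendix---block edges}

\emph{Proof of \eqref{eq-edge}.} Let $\omega=2\pi k/L$, so that $0<\omega\le(1-\varepsilon)\pi$, and put
\begin{equation*}
g(u)=\frac{\sin\pi u}{\pi u}\,e^{-i\omega u}\,,\qquad R(v)=\int_v^\infty g(u)\,du\,.
\end{equation*}
The improper integral of $g$ over the real line is the passband response of the filter, namely $1$ (Dirichlet's integral). The function $\sin(\pi u)e^{-i\omega u}$ has the primitive
\begin{equation*}
F(u)=-\frac12\Bigl(\frac{e^{i(\pi-\omega)u}}{\pi-\omega}+\frac{e^{-i(\pi+\omega)u}}{\pi+\omega}\Bigr)\,,\qquad|F(u)|\le\frac1{\pi\varepsilon}\,.
\end{equation*}
For $v>0$, integration by parts gives
\begin{equation*}
|R(v)|=\Bigl|\int_v^\infty\frac{F(u)-F(v)}{\pi u^2}\,du\Bigr|\le\frac2{\pi^2\varepsilon v}\,.
\end{equation*}
For $0\le v\le1$ we have $|R(v)|\le1+|R(1)|$, because $|g|\le1$. Together these give $|R(v)|\le3/(\varepsilon(1+v))$ for all $v\ge0$.

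Writing $z$ as a convolution and exchanging the two integrals, both over bounded intervals, we find
\begin{equation}
\label{eq-swap}
\frac1L\int_0^Lz(t)\,e^{-i\omega t}\,dt=\frac1L\int x(s)\,e^{-i\omega s}\Bigl(\int_{-s}^{L-s}g(u)\,du\Bigr)ds\,.
\end{equation}
Since $g(-u)=\overline{g(u)}$, the inner integral equals $1-\overline{R(s)}-R(L-s)$ for $0\le s\le L$. The term $1$ contributes $c_k$. As $|x|\le1$, the remainder satisfies
\begin{equation*}
|d_k|\le\frac2L\int_0^L|R(v)|\,dv\le\frac{6\log(1+L)}{\varepsilon L}\,,
\end{equation*}
which is \eqref{eq-edge}.

\medskip
\emph{Remark on uninterrupted transmission (not needed for Proposition~\ref{prop-1}).} The same rate is approached when any number of independent blocks \eqref{eq-signal} are sent back to back. Take $L$ to be an even integer, so that $F$ has period $L$, and place the time origin at the start of the block under consideration. For $s$ outside this block, at distance $v$ from it, the inner integral in \eqref{eq-swap} has modulus
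\begin{equation*}
\Bigl|\int_v^{v+L}g(u)\,du\Bigr|=\Bigl|\int_v^{v+L}\frac{F(u)-F(v)}{\pi u^2}\,du\Bigr|
\le\frac2{\pi^2\varepsilon}\Bigl(\frac1v-\frac1{v+L}\Bigr)\,.
\end{equation*}
It is also at most $|R(v)|+|R(v+L)|\le6/\varepsilon$. Integrate the first bound over $v\ge1$ and the second over $0\le v\le1$, on both sides of the block. The other blocks then change $d_k$ by at most $13\log(1+L)/(\varepsilon L)$, however many there are. This affects only the numerical constant in \eqref{eq-cost}, whose derivation allows $\bfd$ to depend on other data. Since the data of different blocks are independent, the total mutual information is at least the sum of the terms $I(\bfa;\bfy)$ over the blocks.

\end{document}
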